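\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Many Clusters, Few Bits:\\ Efficient Improper $k$-Means by Landmark Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study improper learning of $k$-means. Given samples from an arbitrary distribution on the unit ball of $\R^d$, the learner must output an encoder and a decoder whose reconstruction error is within $\varepsilon$ of that of the best $k$ centers. Hazan and Livni asked whether efficient learning of this kind is possible in the over-complete case $k>d$. There, principal components give no compression, and sparse combinations of sample points can require order $1/\varepsilon$ terms. We show that, for every fixed $\gamma>0$, a polynomial-time learner achieves worst-case code length
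$O\big((k/\varepsilon)^\gamma\min\{\varepsilon^{-1/3},d^{1/4}\}\big)$.
In particular, $O(d^{1/4+\gamma})$ bits suffice to compete with polynomially many centers at inverse-polynomial accuracy. No separation or generative assumption is needed. The codebooks are obtained by contracting an empirical moment tensor with random landmarks, and the excess error decays as the inverse cube of the number of coding stages.
\end{abstract}

\section{Introduction}\label{sec:intro}
A computationally hard learning problem can become tractable when the learner may answer outside the class it competes with. \citet{HM16} brought this principle to unsupervised learning. In their framework, a hypothesis is an encoder together with a decoder, and its quality is its reconstruction error. The price of leaving the class is a longer code. The basic example is $k$-means, the worst-case counterpart of a mixture of $k$ spherical Gaussians. The best $k$ centers describe a point with $\lceil\log_2k\rceil$ bits, but their cost is NP-hard to approximate within some constant factor \citep{ACKS15}. \citet{HL18} posed efficient improper learning in the over-complete case $k>d$ as an open problem. Since a point can always be sent coordinate by coordinate, the substance of the question is how short an efficiently learnable code can be.

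Known techniques give several partial answers. Projection onto the top $k$ principal components is at least as accurate as any $k$ centers \citep{DFKVV04}, but it saves nothing when $k>d$. Bi-criteria algorithms reach accuracy $\varepsilon$ with $O(k/\varepsilon)$ centers, in time exponential in $1/\varepsilon$ \citep{MMSW16}. For bounded dictionaries with $k$ atoms and a normalized $\ell_1$ loss, the sum-of-squares method of \citet{HM16} gives length $\tilde O(k^{\gamma}/\varepsilon^2)$, with an additional bias proportional to the optimal error. Finally, the mean of a cluster is well approximated by an average of $1/\varepsilon$ of its points \citep{IKI94}, and a comparably good convex combination can be found greedily \citep{Jones92,Clarkson10}. Together, these two classical facts lead to length $O(\varepsilon^{-1}\log(k/\varepsilon))$. We take this last bound as the benchmark and claim no credit for it.

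In this paper, we reduce the exponent of $1/\varepsilon$ from $1$ to almost $1/3$, at the cost of an arbitrarily small power of $k$. We construct a multi-stage code from random landmarks and show that its relative excess error after $T$ stages decays as $T^{-3}$ (Theorem~\ref{thm:main}). For every fixed $\gamma>0$, this gives a polynomial-time learner with no bias and with length
\[
O\Big((k/\varepsilon)^{\gamma}\min\big\{\varepsilon^{-1/3},\,d^{1/4}\big\}\Big)
\]
(Corollary~\ref{cor:bounded}). The exponent $1/3$ improves to $1/(4\alpha-1)$ when the eigenvalues of the second-moment matrix decay as $i^{-\alpha}$ (Corollary~\ref{cor:decay}). These lengths hold for every input, and each point is encoded on its own. In contrast, codes that output sparse combinations of sample points cannot in general improve on $1/\varepsilon$ or $\sqrt d$, up to logarithmic factors (Proposition~\ref{prop:barrier}). We do not prove that our exponents are optimal.

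Some ingredients of the construction have precedents. Coding successive residuals is multi-stage vector quantization \citep{JG82}, and computing within the span of random landmarks is the Nystr\"om method \citep{WS01}. Contractions of moment tensors are standard in tensor decomposition \citep{BKS15}. They have been initialized at sample points \citep{AGJ17} and computed implicitly at high order \citep{LL22}, in each case under a generative model. A list of test directions generated from the data also underlies the $2\to q$ norm approximation of \citet{HT26}. Our analysis adds two things: a distribution-free guarantee for contraction with several independent landmarks (Lemma~\ref{lem:cap}), and an averaging step that converts this guarantee into a bound on the excess error.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:method} describes the learner. The guarantees are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Two auxiliary results are in the appendix.

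\section{Definitions and Notation}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Logarithms are natural unless a base is shown. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Subscripts on $\lesssim$ list the parameters on which $C$ may depend. The Euclidean unit ball of $\R^d$ is $\Ball$. For $z\neq0$ we put $\hat z=z/\norm z$, and $\hat 0=0$. The orthogonal projector onto a subspace $V$ is $\Pi_V$.

Tensors carry the Euclidean norm of their entries, so that $\ip{z^{\otimes q}}{w^{\otimes q}}=\ip zw^q$. The \emph{contraction} $M[w_1,\dots,w_j]$ of a symmetric tensor $M$ of order $q$ is the tensor of order $q-j$ defined by linearity from
\[
z^{\otimes q}[w_1,\dots,w_j]=\ip z{w_1}\cdots\ip z{w_j}\,z^{\otimes(q-j)}.
\]
It equals $M$ when $j=0$ and is a scalar when $j=q$. Running time counts arithmetic operations, comparisons and square roots on real numbers.

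\section{Improper $k$-Means by Landmark Sampling}\label{sec:method}
We first recall the learning problem and then construct the code. One assumption is in force throughout.

\begin{assumption}\label{as:ball}
$X$ is a random vector with values in $\Ball$, and the learner can draw independent copies of $X$.
\end{assumption}

\subsection{$k$-Means and Codes}
A \emph{code of length $r$} consists of an encoder $\Ball\to\{0,1\}^r$ and a decoder $\{0,1\}^r\to\R^d$. We denote a code by the composition $y$ of these two maps. Its reconstruction error and the optimal $k$-means error are
\[
R(y)=\E\norm{X-y(X)}^2,\qquad
\OPT_k=\min_{\mu_1,\dots,\mu_k\in\R^d}\E\min_{i\in[k]}\norm{X-\mu_i}^2 .
\]
We use $R$ for other maps as well. For instance, $R(\Pi_V)$ is the mean squared distance from $X$ to $V$. When $y$ is learned, $R(y)$ is an expectation over a fresh $X$ only.

The goal is to output, with probability at least $1-\delta$, a code with $R(y)\le\OPT_k+\varepsilon$. As in \citet{HM16}, the learned codebooks are shared by the encoder and the decoder and do not count towards $r$. All our time bounds cover learning, encoding and decoding.

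\subsection{Multi-Stage Codes using Landmarks}\label{sec:code}
The learner has three parameters: a number of stages $T$, a batch size $n$ and an even order $q\ge2$. It builds codes $y_0,\dots,y_T$, starting from $y_0\equiv0$.

Suppose $y_t$ has been built, and let $Z=X-y_t(X)$ be its residual. The learner draws $(q+2)n$ fresh samples, called \emph{landmarks}, and applies $y_t$ to each. For the first $n$ landmarks it stores the reconstructions $Y_1,\dots,Y_n$. The others provide independent copies of $\hat Z$, from which it computes a list $U$ of unit vectors as described in Section~\ref{sec:directions}. Let $\Sigma_n=\{i/n:i\in\mathbb Z,\ |i|\le n\}$. Then $y_{t+1}(x)$ is the point closest to $x$ among
\begin{equation}\label{eq:moves}
y_t(x),\qquad y_t(x)+su\quad(u\in U,\ s\in\Sigma_n),\qquad \tfrac12\big(y_t(x)+Y_i\big)\quad(i\in[n]),
\end{equation}
with ties broken in a fixed order. The encoder records the chosen move and the decoder repeats it. Since staying in place is allowed,
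\begin{equation}\label{eq:monotone}
\norm{x-y_{t+1}(x)}\le\norm{x-y_t(x)}\le1\qquad\text{for all }x\in\Ball .
\end{equation}

Given a subspace $V$ with orthonormal basis $f_1,\dots,f_D$, we also define a \emph{refined} code $y_T^V$. It spends one bit to choose whichever of $y_T(x)$ and $\Pi_Vy_T(x)$ is closer to $x$. It then runs $T$ more stages, each making the best move of the form $y\mapsto y+sf_l$ with $l\in[D]$ and $s\in\Sigma_n$.

\subsubsection{Contraction Directions}\label{sec:directions}
Label the $(q+1)n$ copies of $\hat Z$ as $A_i$, $B_i$ and $W_{i,l}$, where $i\in[n]$ and $l\in[q-1]$. The $A_i$ define a score, which is used to filter the $B_i$:
\[
\psi(z)=\max_{i\in[n]}|\ip z{A_i}|,\qquad
M_h=\frac1n\sum_{i:\,\psi(B_i)\le\psi(B_h)}B_i^{\otimes q}\qquad(h\in[n]).
\]
For $0\le j\le q-1$, let $Q_h(w_1,\dots,w_j)$ be the positive semidefinite $d\times d$ matrix of the quadratic form
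\begin{equation}\label{eq:Q}
z^\top Q_h(w_1,\dots,w_j)\,z=\norm{M_h[w_1,\dots,w_j,z]}^2 .
\end{equation}
Cholesky factorization writes a positive semidefinite matrix as $Q=\sum_lg_lg_l^\top$ with $\operatorname{rank}(Q)$ nonzero vectors $g_l$. We call the unit vectors $\hat g_l$ the \emph{directions} of $Q$. The list $U$ consists of the nonzero $A_i$ and the directions of all the matrices
\[
Q_h(W_{i,1},\dots,W_{i,j}),\qquad h,i\in[n],\quad 0\le j\le q-1 .
\]
The next result, proved in Section~\ref{sec:proofcost}, shows that the tensors never have to be formed.

\begin{proposition}\label{prop:cost}
Let $c_i=\one\{\psi(B_i)\le\psi(B_h)\}\prod_{l\le j}\ip{B_i}{w_l}$. With the convention $0^0=1$,
\begin{gather}
Q_h(w_1,\dots,w_j)=\frac1{n^2}\sum_{i,i'}c_ic_{i'}\ip{B_i}{B_{i'}}^{q-j-1}B_iB_{i'}^\top,\label{eq:Qformula}\\
\tr Q_h(w_1,\dots,w_j)=\norm{M_h[w_1,\dots,w_j]}^2.\label{eq:trace}
\end{gather}
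The code $y_T$ has length at most $T\lceil\log_2(6qn^4)\rceil$, and refinement adds at most $1+T\lceil\log_2(3Dn)\rceil$ bits. Learning, encoding and decoding take time polynomial in $T$, $n$, $q$ and $d$.
\end{proposition}

\section{Code Length vs.\ Reconstruction Error: Main Results}\label{sec:results}
By Proposition~\ref{prop:cost}, the length of the code is governed by $T$, while the batch size enters only through its logarithm. It remains to determine how fast the error falls with $T$. The following theorem is proved in Section~\ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:ball} holds. Let $k\ge1$, $0<\eta\le\frac12$ and $0<\delta<1$, let $q\ge2$ be even, and set
\[
\beta=\frac{\eta^3}{16k},\qquad \Lambda=3072\,\beta^{-\frac4{3q}} .
\]
If $T\ge\Lambda\log\frac1\eta$ and $n\ge kT\beta^{-4q}/\delta$, then with probability at least $1-\delta$ both of the following hold.

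\smallskip\noindent
(i) The multi-stage code satisfies
\[
R(y_T)\le\Big(1+\frac{\Lambda^3}{T^3}\Big)\OPT_k+2\eta .
\]
(ii) For every subspace $V$ of dimension $1\le D\le T^4/\Lambda^3$, the refined code satisfies
\[
R(y_T^V)\le\OPT_k+3\eta+\frac TD\,R(\Pi_V).
\]
\end{theorem}

The factor $\Lambda$ is an arbitrarily small power of $k/\eta$ once $q$ is a large constant. Part~(i) should be compared with the factor $1+O(1/T)$ given by averages of $T$ sample points. In part~(ii), refinement removes about a $T/D$ fraction of the error inside $V$, which pays for the factor $1+\Lambda^3/T^3$. The two corollaries below, proved in Sections~\ref{sec:proofbounded} and~\ref{sec:proofdecay}, express these bounds as code lengths.

\begin{corollary}[Arbitrary bounded data]\label{cor:bounded}
Let $k\ge1$, $0<\varepsilon\le\frac12$ and $0<\delta<1$. A code of length $r$ with $R(y)\le\OPT_k+\varepsilon$ can be learned with probability at least $1-\delta$ in each of the following regimes.

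\smallskip\noindent
(i) For any $0<\gamma\le1$, in time $(k/\varepsilon)^{O(1/\gamma)}\operatorname{poly}(d,\log\frac2\delta)$, with
\[
r\lesssim_\gamma (k/\varepsilon)^\gamma\,\big(\varepsilon^{-1/3}\wedge d^{1/4}\big).
\]
(ii) In time $(k/\varepsilon)^{O(\log(k/\varepsilon))}\operatorname{poly}(d,\log\frac2\delta)$, with
\[
r\lesssim\log^3(k/\varepsilon)\,\big(\varepsilon^{-1/3}\wedge d^{1/4}\big).
\]
\end{corollary}

\begin{remark}
(i) Suppose $k\le d^C$ and $\varepsilon\ge d^{-C}$ for a constant $C$. After rescaling $\gamma$, we obtain $O(d^{1/4+\gamma})$ bits in time polynomial in $d$. When $k>d$ and $\varepsilon<1/d$, none of the polynomial-time bounds listed in Section~\ref{sec:intro} is below $d$.

\smallskip\noindent
(ii) Whenever $k$ is polynomial in $1/\varepsilon$, part~(i) of the corollary with small $\gamma$ improves the benchmark $\varepsilon^{-1}\log(k/\varepsilon)$ by a polynomial factor. For much larger $k$, the benchmark can be shorter. Part~(ii) removes the power of $k$ at the cost of quasi-polynomial time.

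\smallskip\noindent
(iii) The exponent can be read off informally. Suppose no direction in $U$ has inner product above $\tau$ with the residuals. Then the moment tensor has norm about $\tau^{q/2}$ at most, and each of $q$ contractions shrinks it by a factor $\tau$. On the other hand, a cluster whose mean residual has length $a$ forces a fully contracted value of at least $a^{2q}$ times its mass. For large $q$ the mass matters little, so $\tau^{3/2}$ is at least about $a^2$. A stage therefore gains about $\tau^2=(a^2)^{4/3}$, and the recursion $e\mapsto e-e^{4/3}$ decays as $T^{-3}$.
\end{remark}

\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:decay}
Suppose the eigenvalues of $\E XX^\top$, in decreasing order, satisfy $\lambda_i\le Ki^{-\alpha}$ for known constants $K>0$ and $\alpha>1$. Then Corollary~\ref{cor:bounded}(i) holds with
\[
r\lesssim_{\gamma,K,\alpha}(k/\varepsilon)^\gamma\,\varepsilon^{-\frac1{4\alpha-1}},
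\]
where the constants in the running time may also depend on $K$ and $\alpha$.
\end{corollary}

The exponent tends to $1/3$ as $\alpha\downarrow1$, in agreement with Corollary~\ref{cor:bounded}. For comparison, keeping principal components until the discarded variance is $\varepsilon$ can take order $\varepsilon^{-1/(\alpha-1)}$ coordinates.

\section{Proofs}\label{sec:proofs}
For a list $U$, write $\Gamma(z)=\max_{u\in U}\ip uz^2$, with $\Gamma\equiv0$ if $U$ is empty. In expectations of $\Gamma(Z)$, the list is held fixed. We will use the inequality $(1-x)^n\le1/(nx)$, valid for $0<x\le1$.

\subsection{Proof of Proposition~\ref{prop:cost}}\label{sec:proofcost}
We have $M_h[w_1,\dots,w_j,z]=\frac1n\sum_ic_i\ip{B_i}zB_i^{\otimes(q-j-1)}$. Expanding the squared norm gives \eqref{eq:Qformula}. The trace of \eqref{eq:Qformula} is $n^{-2}\sum_{i,i'}c_ic_{i'}\ip{B_i}{B_{i'}}^{q-j}$, which gives \eqref{eq:trace}.

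Each of the $qn^2$ matrices has its range in the span of $B_1,\dots,B_n$, so $|U|\le n+qn^3$. The number of moves in \eqref{eq:moves} is thus at most $1+(2n+1)(n+qn^3)+n\le6qn^4$. A refinement stage has at most $(2n+1)D\le3Dn$ moves. Encoding enumerates the moves of each stage, and decoding replays them. Learning a stage consists of encoding $(q+2)n$ landmarks and then forming and factoring the matrices \eqref{eq:Qformula}. Each of these tasks takes polynomial time.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
The proof uses Lemmas~\ref{lem:average} and~\ref{lem:list}, which are stated and proved after it.

\smallskip\noindent
$(i)$ Fix $k$ optimal centers. They partition the probability space into at most $k$ events, called cells, according to the center nearest to $X$. For a cell $S$ of probability $p>0$, define
\[
\sigma^2=\E\big[\norm{X-\E[X\mid S]}^2\,\big|\,S\big],\qquad
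e_t=\E\big[\norm{X-y_t(X)}^2\,\big|\,S\big]-\sigma^2 .
\]
The sum of $p\sigma^2$ over the cells is at most $\OPT_k$. By \eqref{eq:monotone}, the sequence $e_t$ is nonincreasing and $\sigma^2+e_t\le1$.

Put $c=\beta^{4/(3q)}/256=12/\Lambda$. Fix a cell with $p\ge\eta/k$, condition on the first $t$ stages, and suppose $e_t>\eta$. We claim that, with probability at least $1-\beta^{-4q}/n$ over the next batch of landmarks,
\begin{equation}\label{eq:step}
e_{t+1}\le e_t-c\,\frac{e_t^{4/3}}{(\sigma^2+e_t)^{1/3}} .
\end{equation}
Let $Z=X-y_t(X)$ and $b=\norm{\E[Z\mid S]}$. There are two cases.

\smallskip\noindent
\emph{Case $b^2\le e_t/2$.} Define
\[
\varphi(x')=\E\Big[\big\|X-\tfrac12\big(y_t(X)+y_t(x')\big)\big\|^2\,\Big|\,S\Big].
\]
Let $X'$ have the law of $X$ given $S$. Lemma~\ref{lem:average}, applied conditionally on $S$, gives
\[
\E\varphi(X')=\sigma^2+\tfrac12(e_t+b^2)\le\sigma^2+\tfrac34e_t\le1 .
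\]
Since $\varphi\ge0$, Markov's inequality shows that $\varphi(X')\le\E\varphi(X')+e_t/8$ with probability at least $(e_t/8)/(1+e_t/8)\ge e_t/9$. Hence each of the first $n$ landmarks satisfies $\varphi\le\sigma^2+\frac78e_t$ with probability at least $pe_t/9\ge\beta$. Some landmark does so, except with probability at most $1/(n\beta)$. Averaging with its reconstruction is an available move, so $e_{t+1}\le\frac78e_t$. This implies \eqref{eq:step}, because $c\le\frac18$ and $e_t\le\sigma^2+e_t$.

\smallskip\noindent
\emph{Case $b^2>e_t/2$.} Apply Lemma~\ref{lem:list} with $v=\E[Z\mid S]/b$. In its notation, $L=p(\sigma^2+e_t)$, and Jensen's inequality gives $H\ge pb^2\ge pe_t/2$. Therefore
\[
\Theta\ge\frac{p\,e_t^{4/3}}{16(\sigma^2+e_t)^{1/3}}\ge\frac{\eta^{7/3}}{16k}\ge\beta .
\]
With probability at least $1-\beta^{-4q}/n$, the lemma yields
\[
\E[\Gamma(Z)\mid S]\ge\frac{\beta^{4/(3q)}\,\Theta}{8p}\ge2c\,\frac{e_t^{4/3}}{(\sigma^2+e_t)^{1/3}} .
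\]
For $z\in\Ball$ and a unit vector $u$, the point $s\in\Sigma_n$ nearest to $\ip uz$ satisfies
\begin{equation}\label{eq:round}
\norm{z-su}^2\le\norm z^2-\ip uz^2+\frac1{4n^2}.
\end{equation}
Thus $e_{t+1}\le e_t-\E[\Gamma(Z)\mid S]+1/(4n^2)$. Since $n\ge\beta^{-8}$, we have $1/(4n^2)\le\beta^2/256\le c\,e_t^{4/3}$, and \eqref{eq:step} follows.

\smallskip
Take a union bound over at most $k$ cells and $T$ stages. With probability at least $1-\delta$, inequality \eqref{eq:step} holds for every cell with $p\ge\eta/k$ and every $t<T$ with $e_t>\eta$. On this event, Proposition~\ref{prop:recursion} gives $e_T\le\eta+(\Lambda/T)^3\sigma^2$ for all such cells. The remaining cells have total probability at most $\eta$ and satisfy $e_T\le1$. Summing $p(\sigma^2+e_T)$ over all cells proves~(i).

\smallskip\noindent
$(ii)$ We show that (i) implies (ii). Split the residual into its components in $V$ and $V^\perp$, and let $R_1$ and $R_2$ be their mean squared norms after the first bit of the refinement. The choices $y_T(x)$ and $\Pi_Vy_T(x)$ leave the same residual in $V$. The second leaves the residual $x-\Pi_Vx$ in $V^\perp$. Hence
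\[
R_1+R_2\le R(y_T),\qquad R_2\le R(\Pi_V).
\]
The remaining stages change only the component in $V$. Every $z$ satisfies $\max_l\ip z{f_l}^2\ge\norm{\Pi_Vz}^2/D$. Using \eqref{eq:round} and writing $\rho=\exp(-T/D)$, we obtain
\[
R(y_T^V)\le\rho R_1+R_2+\frac T{4n^2}\le\rho R(y_T)+(1-\rho)R(\Pi_V)+\eta .
\]
The condition on $D$ gives $\rho\,(1+\Lambda^3/T^3)\le1$. Since also $1-\rho\le T/D$, the claim follows from~(i).\qed

\begin{lemma}\label{lem:average}
Let $X$ and $Y$ be bounded random vectors, and let $Y'$ be a copy of $Y$ independent of $(X,Y)$. Put $\sigma^2=\E\norm{X-\E X}^2$, $e=\E\norm{X-Y}^2-\sigma^2$ and $b=\norm{\E X-\E Y}$. Then
\[
\E\big\|X-\tfrac12(Y+Y')\big\|^2=\sigma^2+\tfrac12(e+b^2).
\]
\end{lemma}
\begin{proof}
Let $\chi=\E\ip{X-\E X}{Y-\E Y}$ and $\nu=\E\norm{Y-\E Y}^2$. Expanding around the means gives $e=b^2-2\chi+\nu$. Replacing $Y$ by $(Y+Y')/2$ preserves $b$ and halves both $\chi$ and $\nu$. It therefore halves $e-b^2$.
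\end{proof}

\begin{lemma}\label{lem:cap}
Let $Z$ be a random vector with $\norm Z\in\{0,1\}$, and let $U$ be built from independent copies of $Z$ as in Section~\ref{sec:directions}. Let $v$ be a unit vector and let $a,\beta\in(0,1]$. Let $S$ be an event on the probability space of $Z$ such that $\Pb(S)\ge\beta$ and $\ip vZ\ge a$ on $S$. Then, with probability at least $1-2^{q+5}\beta^{-(q+1)}a^{-4q}/n$,
\[
\E[\Gamma(Z)\mid S]\ge\tfrac18\,\beta^{\frac4{3q}}a^{8/3}.
\]
\end{lemma}
\begin{proof}
For the analysis, regard the landmarks as independent copies of the pair $(Z,\one_S)$. Set
\[
\tau=\tfrac12\,\beta^{\frac2{3q}}a^{4/3},\qquad \theta=\tfrac12\,\beta a^{2q},\qquad G=\{z:\psi(z)\le\tau\}.
\]
We must show that $\E[\Gamma(Z)\mid S]\ge\tau^2/2$. Since $q\ge2$,
\begin{equation}\label{eq:tau}
2\tau^{3q}=2\cdot8^{-q}\beta^2a^{4q}\le\theta^2/8 .
\end{equation}
The set $G$ depends only on $A_1,\dots,A_n$. Define $M=\frac1n\sum_i\one_G(B_i)B_i^{\otimes q}$.

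\smallskip\noindent
\emph{Step 1: $M$ has small norm.} Let $\xi$ be the fraction of pairs $(i,i')\in[n]^2$ with $B_i\in G$ and $|\ip{B_i}{B_{i'}}|>\tau$. Then
\[
\norm M^2=\frac1{n^2}\sum_{i,i'}\one_G(B_i)\one_G(B_{i'})\ip{B_i}{B_{i'}}^q\le\tau^q+\xi .
\]
If a pair with $i\ne i'$ is counted in $\xi$, then $|\ip{B_i}{B_{i'}}|$ strictly exceeds each of $|\ip{B_i}{A_1}|,\dots,|\ip{B_i}{A_n}|$. By exchangeability, this has probability at most $1/(n+1)$. The diagonal pairs contribute at most $1/n$, so $\E\xi\le2/n$. By Markov's inequality,
\begin{equation}\label{eq:small}
\norm M^2\le2\tau^q
\end{equation}
except with probability at most $2/(n\tau^q)$.

\smallskip\noindent
\emph{Step 2: either the $A_i$ suffice, or $M$ has a large contraction.} Condition on the $A_i$. Outside $G$ we have $\Gamma>\tau^2$, so the conclusion holds if $\Pb(Z\in G\mid S)\le\frac12$. From now on assume the opposite. Then $S'=S\cap\{Z\in G\}$ satisfies $\Pb(S')\ge\Pb(S)/2\ge\beta/2$.

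Let $m=\E[Z\mid S']$, and note that $\norm m\ge\ip vm\ge a$. Since $q$ is even, Jensen's inequality gives
\[
\E\big[\one_G(Z)\ip Zm^q\big]\ge\Pb(S')\,\E\big[\ip Zm^q\,\big|\,S'\big]\ge\Pb(S')\norm m^{2q}\ge\theta .
\]
The scalar $M[m,\dots,m]$ is an average of $n$ independent copies of $\one_G(Z)\ip Zm^q$. This variable lies in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality,
\begin{equation}\label{eq:large}
M[m,\dots,m]\ge\theta/2
\end{equation}
except with probability at most $4/(n\theta)$.

\smallskip\noindent
\emph{Step 3: some intermediate contraction yields a good direction.} Condition also on the $B_i$, and suppose \eqref{eq:small} and \eqref{eq:large} hold. Some $B_i$ then lies in $G$. Hence $M=M_h$, where $B_h$ has the largest score among the $B_i$ in $G$.

Call a tuple $(w_1,\dots,w_j)$ with $0\le j\le q-1$ \emph{useful} if some direction $u$ of $Q_h(w_1,\dots,w_j)$ satisfies $\E[\ip uZ^2\mid S']>\tau^2$. Suppose a tuple is not useful, and let $Q_h(w_1,\dots,w_j)=\sum_lg_lg_l^\top$ be its factorization. By \eqref{eq:Q} and \eqref{eq:trace},
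\begin{align}
\E\big[\norm{M[w_1,\dots,w_j,Z]}^2\,\big|\,S'\big]
&=\sum_l\norm{g_l}^2\,\E\big[\ip{\hat g_l}Z^2\,\big|\,S'\big]\nonumber\\
&\le\tau^2\,\norm{M[w_1,\dots,w_j]}^2 .\label{eq:shrink}
\end{align}

Let $Z_1,\dots,Z_q$ be independent with the law of $Z$ given $S'$, and put $F_j=\norm{M[Z_1,\dots,Z_j]}^2$. Let $I_j$ be the indicator that none of the prefixes of $(Z_1,\dots,Z_q)$ of lengths $0,\dots,j$ is useful, with $I_{-1}=1$. The variable $I_j$ depends only on $Z_1,\dots,Z_j$. So \eqref{eq:shrink} gives, for $0\le j\le q-1$,
\[
\E[F_{j+1}I_j]\le\tau^2\,\E[F_jI_j]\le\tau^2\,\E[F_jI_{j-1}].
\]
Iterating, and then using \eqref{eq:small} and \eqref{eq:tau}, we obtain
\[
\E[F_qI_{q-1}]\le\tau^{2q}\norm M^2\le\theta^2/8 .
\]
On the other hand, multilinearity, independence and \eqref{eq:large} give
\[
\E F_q\ge\big(\E M[Z_1,\dots,Z_q]\big)^2=M[m,\dots,m]^2\ge\theta^2/4 .
\]
Since $F_q\le1$, it follows that $\Pb(I_{q-1}=0)\ge\theta^2/8$.

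\smallskip\noindent
\emph{Step 4: the list contains such a direction.} The $W_{i,l}$ are independent of the $A_i$ and $B_i$. For each $i$, the probability that $W_{i,1},\dots,W_{i,q-1}$ all come from $S'$ and have a useful prefix is at least
\[
(\beta/2)^{q-1}\,\theta^2/8=2^{-(q+4)}\beta^{q+1}a^{4q}.
\]
This happens for some $i\in[n]$, except with probability at most $2^{q+4}\beta^{-(q+1)}a^{-4q}/n$. When it does, $\E[\Gamma(Z)\mid S']>\tau^2$, and therefore $\E[\Gamma(Z)\mid S]\ge\tau^2/2$.

The failure probabilities in Steps 1 and 2 are each at most $2^{q+1}\beta^{-(q+1)}a^{-4q}/n$. Adding the three bounds completes the proof.
\end{proof}

\begin{lemma}\label{lem:list}
Let $Z$ be a random vector in $\Ball$, and let $U$ be built from independent copies of $\hat Z$. For an event $S$ and a unit vector $v$, put
\[
H=\E\big[\ip vZ_+^2\one_S\big],\qquad L=\E\big[\norm Z^2\one_S\big].
\]
Suppose $H>0$, and let $\Theta=(H/4)^{4/3}L^{-1/3}$. If $0<\beta\le\Theta\wedge\frac1{16}$, then with probability at least $1-\beta^{-4q}/n$,
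\[
\E[\Gamma(Z)\one_S]\ge\tfrac18\,\beta^{\frac4{3q}}\,\Theta .
\]
\end{lemma}
\begin{proof}
Let $\omega$ be uniform on $[0,1]$ and independent of $(Z,\one_S)$, and set $\tilde S=S\cap\{\omega\le\norm Z^2\}$. Then $\Pb(\tilde S)=L$. Every nonnegative function $f$ that is positively homogeneous of degree two satisfies
\begin{equation}\label{eq:homog}
\E[f(Z)\one_S]=\E[f(\hat Z)\one_{\tilde S}].
\end{equation}
Let $S_a=\tilde S\cap\{\ip v{\hat Z}\ge a\}$. By \eqref{eq:homog}, $H=\int_0^12a\,\Pb(S_a)\,da$. Put $a_0=\frac12\sqrt{H/L}\le\frac12$, so that $\Theta=La_0^{8/3}$.

There is an $a\in[a_0,1]$ with $\Pb(S_a)a^{8/3}\ge\Theta$. Otherwise we would have
\[
H<La_0^2+2\Theta\int_{a_0}^\infty a^{-5/3}\,da=4La_0^2=H .
\]
For this $a$, both $\Pb(S_a)$ and $a^{8/3}$ are at least $\beta$. Apply Lemma~\ref{lem:cap} to $\hat Z$ and $S_a$. Together with \eqref{eq:homog}, it gives
\[
\E[\Gamma(Z)\one_S]\ge\Pb(S_a)\,\E[\Gamma(\hat Z)\mid S_a]
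\ge\tfrac18\,\beta^{\frac4{3q}}\,\Pb(S_a)a^{8/3}\ge\tfrac18\,\beta^{\frac4{3q}}\,\Theta .
\]
To bound the failure probability, note that $2^{q+5}\le\beta^{-(q+5)/4}$ and $a^{-4q}\le\beta^{-3q/2}$. For $q\ge2$ we have $\frac{q+5}4+(q+1)+\frac{3q}2\le4q$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bounded}}\label{sec:proofbounded}
Let $\eta=\varepsilon/8$, $r_0=\varepsilon^{-1/3}\wedge d^{1/4}$, $T=\lceil\Lambda r_0\log\frac1\eta\rceil$ and $n=\lceil4kT\beta^{-4q}\rceil$. The conclusions of Theorem~\ref{thm:main} then hold with probability at least $\frac34$.

If $r_0=\varepsilon^{-1/3}$, we use $y_T$. Here $(\Lambda/T)^3\le\eta$, because $\log\frac1\eta\ge2$. Since $\OPT_k\le1$, part~(i) of the theorem bounds the error by $\OPT_k+3\eta$. Otherwise $d\le T^4/\Lambda^3$, and we use $y_T^V$ with $V=\R^d$. Part~(ii) gives the same bound. In both cases the error is at most $\OPT_k+\varepsilon/2$.

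We have $\Lambda\lesssim(k/\varepsilon)^{4/q}$ and $n\le(k/\varepsilon)^{O(q)}$, and $d\le\varepsilon^{-4/3}$ whenever refinement is used. By Proposition~\ref{prop:cost}, the time is $(k/\varepsilon)^{O(q)}\operatorname{poly}(d)$ and the length satisfies
\begin{equation}\label{eq:length}
r\lesssim Tq\log(k/\varepsilon)\lesssim q\,(k/\varepsilon)^{4/q}\log^2(k/\varepsilon)\,r_0 .
\end{equation}
Take $q=2\lceil4/\gamma\rceil$ for~(i) and $q=2\lceil\log(k/\varepsilon)\rceil$ for~(ii).

It remains to raise the confidence, for which success probability $\frac12$ per run is enough. Run the learner $J=\lceil\log_2\frac2\delta\rceil$ times independently. With probability at least $1-\delta/2$, some run has error at most $\OPT_k+\varepsilon/2$. Every code produced has squared error in $[0,1]$ at every point of $\Ball$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log\frac{4J}\delta)$ fresh samples estimate all $J$ errors to within $\varepsilon/4$, with probability at least $1-\delta/2$. We return the code with the smallest estimate.\qed

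\subsection{Proof of Corollary~\ref{cor:decay}}\label{sec:proofdecay}
Let $K'=2^\alpha K/(\alpha-1)$, $\eta=\varepsilon/(8+2K')$ and $T=\lceil\Lambda\eta^{-1/(4\alpha-1)}\log\frac1\eta\rceil$. As before, take $q=2\lceil4/\gamma\rceil$ and $n=\lceil4kT\beta^{-4q}\rceil$. Put $D=\lfloor T^4/\Lambda^3\rfloor$, and note that $D\ge T$. If $D\ge d$, Theorem~\ref{thm:main}(ii) with $V=\R^d$ gives error at most $\OPT_k+3\eta$ with probability at least $\frac34$.

Suppose now that $D<d$. Let $C=\E XX^\top$, and let $C_N$ be its empirical version from $N=\lceil32D/\eta^2\rceil$ fresh samples. Let $V^*$ and $V$ be spanned by $D$ leading eigenvectors of $C$ and $C_N$, respectively. Since $\tr(\Pi_VC_N)\ge\tr(\Pi_{V^*}C_N)$,
\[
R(\Pi_V)-R(\Pi_{V^*})\le\tr\big((\Pi_{V^*}-\Pi_V)(C-C_N)\big)\le\sqrt{2D}\,\norm{C-C_N}_F .
\]
We have $\E\norm{C-C_N}_F^2\le1/N$, so the right-hand side is at most $\eta$ with probability at least $\frac34$. Moreover, $R(\Pi_{V^*})=\sum_{i>D}\lambda_i\le KD^{1-\alpha}/(\alpha-1)$. Using $D\ge T^4/(2\Lambda^3)$ and $3\alpha\le4\alpha-1$, we get
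\[
\frac TD\,R(\Pi_V)\le\eta+\frac{K\,T}{(\alpha-1)D^{\alpha}}\le\eta+K'\Big(\frac\Lambda T\Big)^{4\alpha-1}\le(1+K')\eta .
\]
By Theorem~\ref{thm:main}(ii), the error is at most $\OPT_k+(4+K')\eta=\OPT_k+\varepsilon/2$ with probability at least $\frac12$.

The subspace used has dimension at most $T^4$ in both cases. Hence \eqref{eq:length} holds with $r_0=\varepsilon^{-1/(4\alpha-1)}$ and constants depending on $K$ and $\alpha$. The confidence is raised as in Section~\ref{sec:proofbounded}.\qed

\section{Conclusions}
Over-complete $k$-means can be learned improperly, on every bounded distribution and in polynomial time, with codes much shorter than the dimension. Up to an arbitrarily small power of $k/\varepsilon$, a length of $\varepsilon^{-1/3}\wedge d^{1/4}$ suffices. Landmarks play two roles in the construction. Their residuals, through the moment tensor, locate directions that correct the mean error of a cluster. Their reconstructions average out the error introduced by earlier stages.

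Several questions remain. We have no matching lower bound, and we do not know whether worst-case length $(kd/\varepsilon)^\gamma$ is achievable in polynomial time for every $\gamma>0$. We also do not know whether the factor $(k/\varepsilon)^\gamma$ can be made polylogarithmic without leaving polynomial time. The main obstacle is the need to draw up to $q-1$ landmarks from the same unknown cluster. Finally, the polynomial in our running time has high degree, so a practical version would require a more economical way of choosing the contractions.

\begin{thebibliography}{99}

\bibitem[Anandkumar et al.(2017)]{AGJ17}
Anandkumar, A., Ge, R., and Janzamin, M. (2017).
Analyzing tensor power method dynamics in overcomplete regime.
\emph{Journal of Machine Learning Research}, 18.

\bibitem[Awasthi et al.(2015)]{ACKS15}
Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A.~K. (2015).
The hardness of approximation of Euclidean $k$-means.
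In \emph{Symposium on Computational Geometry}.

\bibitem[Barak et al.(2015)]{BKS15}
Barak, B., Kelner, J.~A., and Steurer, D. (2015).
Dictionary learning and tensor decomposition via the sum-of-squares method.
In \emph{Symposium on Theory of Computing}.

\bibitem[Clarkson(2010)]{Clarkson10}
Clarkson, K.~L. (2010).
Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm.
\emph{ACM Transactions on Algorithms}, 6(4).

\bibitem[Drineas et al.(2004)]{DFKVV04}
Drineas, P., Frieze, A., Kannan, R., Vempala, S., and Vinay, V. (2004).
Clustering large graphs via the singular value decomposition.
\emph{Machine Learning}, 56:9--33.

\bibitem[Hazan and Livni(2018)]{HL18}
Hazan, E. and Livni, R. (2018).
Open problem: Improper learning of mixtures of Gaussians.
In \emph{Conference on Learning Theory}, PMLR 75:3399--3402.

\bibitem[Hazan and Ma(2016)]{HM16}
Hazan, E. and Ma, T. (2016).
A non-generative framework and convex relaxations for unsupervised learning.
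In \emph{Advances in Neural Information Processing Systems}. arXiv:1610.01132.

\bibitem[Hopkins and Tiegel(2026)]{HT26}
Hopkins, S.~B. and Tiegel, S. (2026).
Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications.
Preprint.

\bibitem[Inaba et al.(1994)]{IKI94}
Inaba, M., Katoh, N., and Imai, H. (1994).
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.
In \emph{Symposium on Computational Geometry}.

\bibitem[Jones(1992)]{Jones92}
Jones, L.~K. (1992).
A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training.
\emph{Annals of Statistics}, 20(1):608--613.

\bibitem[Juang and Gray(1982)]{JG82}
Juang, B.-H. and Gray, A.~H. (1982).
Multiple stage vector quantization for speech coding.
In \emph{International Conference on Acoustics, Speech, and Signal Processing}.

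\bibitem[Liu and Li(2022)]{LL22}
Liu, A. and Li, J. (2022).
Clustering mixtures with almost optimal separation in polynomial time.
In \emph{Symposium on Theory of Computing}.

\bibitem[Makarychev et al.(2016)]{MMSW16}
Makarychev, K., Makarychev, Y., Sviridenko, M., and Ward, J. (2016).
A bi-criteria approximation algorithm for $k$-means.
In \emph{APPROX/RANDOM}. arXiv:1507.04227.

\bibitem[Williams and Seeger(2001)]{WS01}
Williams, C.~K.~I. and Seeger, M. (2001).
Using the Nystr\"om method to speed up kernel machines.
In \emph{Advances in Neural Information Processing Systems}.

\end{thebibliography}

\appendix
\section{Technical Results}

\begin{proposition}\label{prop:recursion}
Let $\sigma^2\ge0$, $0<c\le1$, $0<\eta\le\frac12$ and $T\ge\frac{12}c\log\frac1\eta$. Suppose $1\ge e_0\ge e_1\ge\dots\ge e_T$, and suppose \eqref{eq:step} holds for every $t<T$ with $e_t>\eta$. Then
\[
e_T\le\eta\vee\Big(\frac{12}{cT}\Big)^3\sigma^2 .
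\]
\end{proposition}
\begin{proof}
Assume $e_T>\eta$, so that \eqref{eq:step} holds for all $t<T$. Let $t_0=\lfloor T/2\rfloor\ge T/3$. If $e_{t_0}>\sigma^2$, then $e_{t+1}\le(1-c/2)e_t$ for all $t<t_0$. This gives $e_{t_0}\le\exp(-cT/6)\le\eta$, a contradiction.

Hence $\sigma^2>0$, and $x_t=e_t/\sigma^2$ lies in $(0,1]$ for $t\ge t_0$. For $t_0\le t<T$, inequality \eqref{eq:step} gives $x_{t+1}\le x_t-\frac c2x_t^{4/3}$. By convexity of $x\mapsto x^{-1/3}$,
\[
x_{t+1}^{-1/3}\ge x_t^{-1/3}+\tfrac13x_t^{-4/3}(x_t-x_{t+1})\ge x_t^{-1/3}+\frac c6 .
\]
Summing over $T-t_0\ge T/2$ steps yields $x_T^{-1/3}\ge cT/12$.
\end{proof}

\begin{proposition}\label{prop:barrier}
Let $0<\varepsilon\le\frac1{36}$, $N\ge1$ and $d\ge1+2\varepsilon^{-2}\log(4N^2/\varepsilon)$. There is a distribution on $\Ball$ for which the following holds with probability at least $1-\varepsilon$ over $N$ independent samples. If each value of a map $y$ lies in the span of at most $1/(36\varepsilon)$ of the samples, then $R(y)>\OPT_k+\varepsilon$ for every $k\ge1$.
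\end{proposition}
\begin{proof}
Let $X=(\sqrt{2\varepsilon},\sqrt{1-2\varepsilon}\,\zeta)$, where $\zeta$ is uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$. Then $\norm X=1$ and $\OPT_k\le\OPT_1=1-2\varepsilon$. For any fixed $x'$ in the support, Hoeffding's inequality gives
\[
\Pb\big(|\ip X{x'}|>3\varepsilon\big)\le2\exp\big(-(d-1)\varepsilon^2/2\big)\le\frac\varepsilon{2N^2}.
\]
So, with probability at least $1-\varepsilon$, all pairs of samples have inner product at most $3\varepsilon$ in absolute value. Fix such a sample. By Gershgorin's theorem, the Gram matrix of any $s\le1/(36\varepsilon)$ of its points has smallest eigenvalue at least $11/12$.

With probability at least $1-\varepsilon/2$, a fresh $X$ has inner product at most $3\varepsilon$ in absolute value with every sample. In that case, its projection onto the span of any such $s$ points has squared norm at most $\frac{12}{11}s(3\varepsilon)^2\le\frac3{11}\varepsilon$. Therefore $R(y)\ge1-\frac3{11}\varepsilon-\frac12\varepsilon>1-\varepsilon\ge\OPT_k+\varepsilon$.
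\end{proof}

\end{document}
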